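\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[text={6.5in,8in},centering]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{finalremarks}{Final remarks}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title{The Halpern type Proximal Point Algorithm in Wasserstein space:\\ conditions for strong convergence and uniform metastability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error-free Halpern type proximal point algorithm in the Wasserstein space over a separable Hilbert space. The functional is assumed to be lower semicontinuous, to have a minimizer, and to be convex along generalized geodesics with arbitrary base. Suppose that the anchoring weights $\alpha_n$ and the step sizes $\beta_n$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n:=\beta_{n+1}/\alpha_n\to\infty$ and $(\lambda_{n+1}-\lambda_n)/\beta_{n+1}\to\theta<\infty$. We prove that the iteration converges in the Wasserstein distance to the minimizer closest to the anchor. Without a restriction on the growth of $\lambda_n$ this can fail, even when $\beta_n\to\infty$. The proof uses sequential weak compactness, which here cannot always be traded for uniform quantitative information. For totally convex functionals, a rate of metastability depending only on the parameters and on a bound for the initial distance to the minimizers exists if and only if $\theta\le4$. For the general class we give such a rate when $\theta<2$.\\

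\noindent{\em Keywords:} Proximal point algorithm; Halpern iteration; Wasserstein space; Sequential weak compactness; Metastability.\\

\noindent{\it Mathematics Subject Classification 2020}: 47J25; 49Q22; 90C25; 03F10.
\end{abstract}

\section{Introduction}

Let $H$ be a real separable Hilbert space and $V$ a proper, convex, lower semicontinuous function on $H$ that attains its minimum. Write $J_\beta$ for the proximal map of $\beta V$. The proximal point algorithm $x_{n+1}:=J_{\beta_n}(x_n)$ converges weakly to a minimizer if $\inf\beta_n>0$ \cite{Roc}, but it need not converge strongly \cite{Gul}. Kamimura and Takahashi \cite{KT} and Xu \cite{Xu} obtained strong convergence by pulling each iterate back towards the initial point:
\begin{equation}\label{flat}
x_{n+1}:=\alpha_nx_0+(1-\alpha_n)J_{\beta_n}(x_n),\qquad \alpha_n\in\,]0,1[,\quad\beta_n>0.
\end{equation}
Xu's theorem covers maximal monotone operators and summable errors. The following case is the one that concerns us.

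\begin{theorem}[Xu {\cite[Theorem 5.1]{Xu}}]\label{xu}
The sequence \eqref{flat} converges strongly to the minimizer of $V$ closest to $x_0$ whenever
\[
{\rm(C1)}\ \ \lim\alpha_n=0,\qquad{\rm(C2)}\ \ \sum\alpha_n=\infty,\qquad{\rm(C3)}\ \ \lim\beta_n=\infty.
\]
\end{theorem}

Pinto \cite{Pin}, following the method of Ferreira, Leu\c stean and Pinto \cite{FLP}, removed sequential weak compactness from the proof of this theorem. He thereby obtained a rate of metastability \cite{Tao}. For a sequence $(x_n)$ in a metric space, this is a functional $\Phi$ such that
\begin{equation}\label{meta}
\forall k\in\N\ \forall f\in\N^\N\ \exists n\le\Phi(k,f)\ \forall i,j\in[n,f(n)]\ \Big(\operatorname{dist}(x_i,x_j)\le\frac1{k+1}\Big).
\end{equation}
His rate is \emph{uniform}: it depends only on the parameter sequences and on a bound $\mathcal D$ for the distance from $x_0$ to the solution set. It also involves an upper bound on the growth of $(\beta_n)$, although Theorem~\ref{xu} makes no such assumption. Uniform rates have since been found under other conditions on the parameters \cite{LP}, in Banach spaces \cite{Koh20}, and in CAT(0) and hyperbolic spaces \cite{Sip,FL}. The distance is convex along geodesics in all these spaces.

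We examine these two features of Pinto's result, the removal of weak compactness and the role of the growth of $(\beta_n)$, in the Wasserstein space $(\PP(H),W)$. This space is nonnegatively curved, and its distance is in general not convex along geodesics \cite[Section 7.3 and Example 9.1.5]{AGS}. Its proximal point algorithm is the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. Naldi and Savar\'e \cite{NS} introduced a weak topology on $\PP(H)$ and proved that the scheme converges weakly for functionals that are convex along generalized geodesics. See \cite{BS,DNV} for extensions, and \cite{Contr} for contractivity of the proximal map. We know of no earlier convergence result for the anchored algorithm in this setting.

Let $\phi$ be a lower semicontinuous functional on $\PP(H)$ that has a minimizer and is convex along generalized geodesics with arbitrary base, and let $J_\beta$ now be its proximal map. Starting from any $\mu_0\in\PP(H)$, we define
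\begin{equation}\label{hppa}\tag{HPPA}
\nu_n:=J_{\beta_n}(\mu_n),\qquad\mu_{n+1}:=\law\big(\alpha_nU_n+(1-\alpha_n)Y_n\big),
\end{equation}
where $(U_n,Y_n)$ is any optimal coupling of $\mu_0$ and $\nu_n$. Thus $\mu_{n+1}$ lies on a geodesic from $\nu_n$ to the anchor $\mu_0$. We do not consider error terms. The behaviour of \eqref{hppa} is governed by the numbers
\[
\lambda_n:=\frac{\beta_{n+1}}{\alpha_n},\qquad\theta_n:=\frac{\lambda_{n+1}-\lambda_n}{\beta_{n+1}},\qquad\text{for which}\quad\lambda_{n+1}=(1+\theta_n\alpha_n)\lambda_n.
\]
We replace (C3) by the weaker condition
\[
{\rm(C3')}\ \ \lim\lambda_n=\infty.
\]
Under (C1), (C2) and (C3$'$) we prove the following.
\begin{enumerate}[\rm(1)]
\item If $\limsup\theta_n<\infty$, then $(\mu_n)$ converges in the distance $W$ to the minimizer closest to $\mu_0$ (Theorem~\ref{conv}). The growth condition cannot be omitted, since the literal analogue of Theorem~\ref{xu} is false (Proposition~\ref{trap}).
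\item There is an explicit uniform rate of metastability if $\limsup\theta_n<2$. For totally convex functionals, which include convex potential and interaction energies, $\limsup\theta_n\le4$ suffices (Theorem~\ref{rate}).
\item If $\liminf\theta_n>4$, there is no uniform rate of metastability, computable or not. This holds already for $1$-Lipschitz convex potentials and finitely supported anchors in a ball of radius $2$, in spaces of unbounded dimension (Theorem~\ref{norate}).
\end{enumerate}
For example, take $\alpha_n=1/(n+2)$ and $\beta_n=(n+1)^b$ with $b\ge0$. The algorithm converges for every $b$, and it has a uniform rate for totally convex functionals exactly when $b\le3$. For $b>3$ we thus have a strong convergence theorem of Halpern type whose weak compactness argument admits no quantitative substitute of the kind found in \cite{Pin}.

Some of our tools are adapted from earlier work. The pigeonhole replacement of the metric projection comes from \cite{Koh11,FLP,Pin}. Testing a proximal step against a point contracted towards a minimizer is familiar from accelerated methods, see e.g.\ \cite{DN}. Our counterexamples prescribe a trajectory and then interpolate it by a maximum of affine functions, as is done in performance estimation \cite{THG}. Section~2 contains the projection and compactness arguments and a one-step inequality. The theorems are proved in Section~3.

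\section{Preliminaries}

We write $|x|$ and $x\cdot y$ for the norm and the inner product of $H$. The space $\PP=\PP(H)$ consists of the Borel probability measures on $H$ with finite second moment. For square integrable $H$-valued random variables we put $\langle X,Y\rangle:=\mathbb E(X\cdot Y)$ and $\|X\|^2:=\langle X,X\rangle$, and $X\sim\mu$ means that $X$ has law $\mu$. The distance
\[
W(\mu,\nu):=\min\{\|X-Y\|:X\sim\mu,\ Y\sim\nu\}
\]
is complete, and a pair attaining the minimum is called \emph{optimal}. By the gluing lemma \cite[Lemma 5.3.2]{AGS}, we may always enlarge the probability space and add a variable having a prescribed joint law with a given one. We do so without comment.

Let $\phi:\PP\to\,]-\infty,\infty]$ and write $\phi(X):=\phi(\law X)$. We say that $\phi$ is \emph{convex from $Y$ to $P$} if
\[
\phi((1-t)Y+tP)\le(1-t)\phi(Y)+t\phi(P)\qquad(0\le t\le1).
\]
Throughout, $\phi$ is proper and lower semicontinuous, its set $S$ of minimizers is nonempty, and we normalize $\min\phi=0$. We also assume \emph{convexity along generalized geodesics with arbitrary base}:
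\begin{quote}
(G) For all $\mu\in\PP$ and $\nu,\sigma\in\operatorname{dom}\phi$ there are $B\sim\mu$, $Y\sim\nu$, $P\sim\sigma$ such that $(B,Y)$ and $(B,P)$ are optimal and $\phi$ is convex from $Y$ to $P$.
\end{quote}
If $\phi$ is convex from $Y$ to $P$ for every pair $(Y,P)$, it is called \emph{totally convex} \cite{CSS}. This implies (G), and it holds for the potential energy $\int V\,d\mu$ of a convex function $V$. On $\R^d$, (G) also holds for the internal energies satisfying McCann's condition, and for their sums with totally convex functionals. See \cite[Section 9.3]{AGS}, and \cite[Lemma 3.8]{Contr} for the passage from absolutely continuous to arbitrary bases.

The following facts are standard (cf.\ \cite[Theorem 4.1.2]{AGS}).

\begin{lemma}\label{prox}
For $\beta>0$ and $\mu\in\PP$, the functional $2\beta\phi+W^2(\mu,\cdot)$ has a unique minimizer $J_\beta(\mu)$, and
\begin{equation}\label{evi}
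W^2(J_\beta(\mu),\sigma)+W^2(\mu,J_\beta(\mu))+2\beta\phi(J_\beta(\mu))\le W^2(\mu,\sigma)+2\beta\phi(\sigma)\qquad(\sigma\in\PP).
\end{equation}
Moreover, $S$ contains a unique point $p$ closest to $\mu_0$.
\end{lemma}

\begin{proof}
Let $F:=2\beta\phi+W^2(\mu,\cdot)$. For the triple given by (G),
\[
F((1-t)Y+tP)\le(1-t)F(\nu)+tF(\sigma)-t(1-t)W^2(\nu,\sigma).
\]
Hence minimizing sequences are Cauchy. Taking $\nu=J_\beta(\mu)$ and letting $t\to0$ gives \eqref{evi}. For the last assertion, apply the same argument to the indicator function of $S$, which also satisfies (G).
\end{proof}

For a potential energy, $J_\beta(\mu)$ is the image of $\mu$ under the proximal map of $\beta V$. That map sends $x$ to $y$ exactly when $(x-y)/\beta\in\partial V(y)$.

Xu's proof of Theorem~\ref{xu} estimates the distance from the iterates to $p$. To repeat it here, we would need $P\sim p$ such that $(U_n,Y_n)$, $(Y_n,P)$ and $(U_n,P)$ are all optimal, and in general no such $P$ exists. We therefore use the two available choices of $P$ separately:
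\begin{enumerate}[ Step 1.]
\item With $(Y_n,P)$ optimal, weak compactness shows that $W(\nu_n,S)\to0$.
\item With $(U_n,P)$ optimal, we estimate the energy $\lambda_n\phi(\nu_n)+\frac12W^2(\nu_n,\mu_0)$.
\end{enumerate}
When $\theta_n$ is small enough, Step 2 suffices on its own, and this yields the uniform rate.

\subsection{Projection and weak compactness}

Condition (G) lets the functional choose the optimal pairs. In fact one of them can be prescribed.

\begin{lemma}\label{select}
Let $(U,Y)$ be optimal, $\phi(Y)<\infty$ and $\sigma\in\operatorname{dom}\phi$. There is $P\sim\sigma$ such that $(U,P)$ is optimal and $\phi$ is convex from $Y$ to $P$.
\end{lemma}

\begin{proof}
For $0<s<1$ let $B_s:=(1-s)Y+sU$. The law of $(B_s,Y)$ is the only optimal plan between its marginals \cite[Lemma 7.2.1]{AGS}. So (G), with base $\law B_s$, gives $P_s\sim\sigma$ such that $(B_s,P_s)$ is optimal and $\phi$ is convex from $Y$ to $P_s$. The laws of $(U,Y,P_s)$ have fixed marginals, so they have a cluster point in $\PP(H^3)$ as $s\to1$. Since $\|B_s-U\|\to0$ and $\phi$ is lower semicontinuous, this cluster point is as required.
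\end{proof}

The next statement takes the place of the variational inequality for the metric projection. It is the counterpart of the approximate projection argument in \cite[Section 2.1]{Pin}.

\begin{proposition}\label{proj}
Assume $W(\mu_0,S)\le1$. Let $R\ge1$ be an integer, $\Lambda_0>0$ and $\Lambda_{j+1}\ge2\Lambda_j$ for $j<R$. There are $j<R$ and $\sigma\in\PP$ with
\[
W(\mu_0,\sigma)\le1,\qquad\Lambda_{j+1}\phi(\sigma)\le1/R,
\]
and with the following property. If $U\sim\mu_0$ and $P\sim\sigma$ form an optimal pair, $\phi$ is convex from $Y$ to $P$, and $0<t\le1$, then
\[
\langle U-P,Y-P\rangle\le\frac t2\|Y-P\|^2+\Lambda_j\phi(Y)+\frac1{2Rt}.
\]
\end{proposition}

\begin{proof}
The function $e(\Lambda):=\min\big(\Lambda\phi+\frac12W^2(\mu_0,\cdot)\big)$ is nondecreasing, with values in $[0,\frac12]$. Choose $j<R$ with $e(\Lambda_{j+1})-e(\Lambda_j)\le1/(2R)$ and put $\sigma:=J_{\Lambda_{j+1}}(\mu_0)$. Then $W(\mu_0,\sigma)\le1$. Using $\sigma$ as a competitor in $e(\Lambda_j)$ gives $(\Lambda_{j+1}-\Lambda_j)\phi(\sigma)\le1/(2R)$, hence $\Lambda_{j+1}\phi(\sigma)\le1/R$. Using $P+t(Y-P)$ instead gives
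\[
\Lambda_j\big(t\phi(Y)+\phi(\sigma)\big)+\tfrac12\|P-U+t(Y-P)\|^2\ge e(\Lambda_j)\ge\Lambda_{j+1}\phi(\sigma)+\tfrac12\|P-U\|^2-\tfrac1{2R}.
\]
Expand the square and divide by $t$.
\end{proof}

We use weak compactness in the following form, which is a consequence of the results of Naldi and Savar\'e.

\begin{lemma}\label{weak}
Every bounded sequence in $\PP$ has a subsequence $(\rho_i)$ for which there are $q\in\PP$ and $m\ge0$ such that:
\begin{enumerate}[\rm(i)]
\item $W^2(\rho_i,\sigma)\to W^2(q,\sigma)+m$ for every $\sigma\in\PP$;
\item if $Y_i\sim\rho_i$, $U_i\sim\mu_0$, $P_i\sim\sigma$ and $(Y_i,P_i)$ is optimal, then
\[
\limsup_i\,\langle U_i-P_i,Y_i-P_i\rangle\le\big(W(\mu_0,\delta_0)+W(\sigma,\delta_0)\big)W(q,\sigma).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Corollary 3.6]{NS}, we can choose the subsequence so that it converges to some $q$ in the weak topology of $\PP$ and its second moments converge. Put $m:=\lim\int|y|^2d\rho_i-\int|y|^2dq$.

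Take variables as in (ii). The laws of $(U_i,P_i)$ lie in a compact subset of $\PP(H\times H)$. By \cite[Proposition 3.4]{NS}, every subsequence has a further subsequence along which the laws of $((U_i,P_i),Y_i)$ converge in the strong-weak topology, say to the law of $((U,P),Q)$, where $Q\sim q$. This convergence preserves the integrals of quadratic forms in the first component, and of continuous bilinear forms in the two components \cite[Remark 3.1]{NS}. The pair $(P,Q)$ is optimal by \cite[Theorem 3.8]{NS}. Thus
\[
\|Y_i-P_i\|^2\to\|Q-P\|^2+m,\qquad\langle U_i-P_i,Y_i-P_i\rangle\to\langle U-P,Q-P\rangle
\]
along the further subsequence. This proves (i) and (ii). Taking $\sigma=q$ in (i) shows that $m\ge0$.
\end{proof}

We call $(q,m)$ the \emph{weak limit} of $(\rho_i)$. The number $m$ vanishes exactly when $\rho_i\to q$ in the distance $W$.

\subsection{Lemmas}

We shall use the following case of \cite[Lemma 2.5]{Xu}, applied to positive parts.

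\begin{lemma}\label{reals}
If $s_{n+1}\le(1-a_n)s_n+o(a_n)$, where $a_n\in\,]0,1[$ and $\sum a_n=\infty$, then $\limsup s_n\le0$.
\end{lemma}

For a sequence generated by \eqref{hppa} and for $\omega\ge1$, put
\[
r_n:=W(\nu_n,\mu_0),\qquad\Psi_n:=\lambda_n\phi(\nu_n),\qquad L_n^\omega:=\Psi_n+\tfrac\omega2r_n^2.
\]
The thresholds $2$ and $4$ come from the two denominators in the next lemma.

\begin{lemma}\label{step}
Fix $n$, and let $\theta\ge\max\{\theta_n,0\}$ and $0\le\kappa\le1/\alpha_n$. Suppose that $P\sim\sigma\in\operatorname{dom}\phi$ and that $\phi$ is convex from $Y_n$ to $P$. Put $Z:=Y_n-U_n$, $\Delta:=Y_n-P$ and
\[
\Gamma:=-(\kappa-\theta)\Psi_n-\kappa\langle Z,\Delta\rangle+\kappa\lambda_n\phi(\sigma)+\tfrac12\theta\alpha_nr_n^2.
\]
Then
\begin{equation}\label{stepG}
L^1_{n+1}\le L^1_n+\alpha_n\Big(\Gamma+\frac{\|\kappa\Delta\|^2}2\Big).
\end{equation}
If $\phi$ is totally convex and $\omega\alpha_n<2$, then also
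\begin{equation}\label{stepT}
L^\omega_{n+1}\le L^\omega_n+\alpha_n\Big(\Gamma+\frac{\|\kappa\Delta-(\omega-1)Z\|^2}{4-2\omega\alpha_n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\alpha:=\alpha_n$ and $X:=Y_n-\alpha Z\sim\mu_{n+1}$. Choose $Y^+\sim\nu_{n+1}$ with $(X,Y^+)$ optimal, and put $\Psi^+:=\lambda_n\phi(\nu_{n+1})$. The definition of $\nu_{n+1}$ gives, for every random variable $T$,
\begin{equation}\label{minimal}
\Psi^++\frac1{2\alpha}\|Y^+-X\|^2\le\lambda_n\phi(T)+\frac1{2\alpha}\|T-X\|^2.
\end{equation}
With $T=Y_n$ we obtain $\Psi^+\le\Psi_n+\frac\alpha2r_n^2$, and therefore
\begin{equation}\label{growth}
\Psi_{n+1}\le\Psi^++\theta\alpha\big(\Psi_n+\tfrac\alpha2r_n^2\big).
\end{equation}
From now on take $T:=Y_n-\kappa\alpha\Delta$. Then
\begin{equation}\label{comp}
\lambda_n\phi(T)\le(1-\kappa\alpha)\Psi_n+\kappa\alpha\lambda_n\phi(\sigma),\qquad T-X=\alpha(Z-\kappa\Delta).
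\end{equation}
Since $Y^+-U_n=(1-\alpha)Z+(Y^+-X)$, convexity of the squared norm gives
\[
r_{n+1}^2\le(1-\alpha)r_n^2+\frac1\alpha\|Y^+-X\|^2.
\]
Together with \eqref{minimal}--\eqref{comp}, this proves \eqref{stepG}.

Now let $\phi$ be totally convex and put $v:=(Y^+-Y_n)/\alpha$. Apply \eqref{minimal} to $Y^++t(T-Y^+)$ in place of $T$ and let $t\to0$. This yields
\[
\lambda_n\phi(T)\ge\Psi^++\frac1\alpha\langle X-Y^+,T-Y^+\rangle=\Psi^++\alpha\langle Z+v,\kappa\Delta+v\rangle.
\]
We also have $r_{n+1}\le\|Z+\alpha v\|$. Using \eqref{growth} and \eqref{comp}, we get
\[
L^\omega_{n+1}\le L_n^\omega+\alpha\Big(\Gamma+\langle(\omega-1)Z-\kappa\Delta,v\rangle-\big(1-\tfrac{\omega\alpha}2\big)\|v\|^2\Big).
\]
Maximizing the right-hand side over $v$ proves \eqref{stepT}.
\end{proof}

\section{Main results}

We first carry out Step 1, which needs no restriction on the growth of $(\lambda_n)$.

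\begin{proposition}\label{compact}
Assume {\rm(C1)}, {\rm(C2)} and {\rm(C3$'$)}. Then $(\nu_n)$ is relatively compact in $(\PP,W)$, its cluster points belong to $S$, and $W(\mu_{n+1},\nu_n)\to0$.
\end{proposition}

\begin{proof}
Let $\sigma\in S$, and choose $P_n\sim\sigma$ with $(Y_n,P_n)$ optimal. Put
\[
c_n:=W^2(\mu_{n+1},\nu_{n+1})+2\beta_{n+1}\phi(\nu_{n+1}),\qquad G_n:=\langle U_n-Y_n,Y_n-P_n\rangle.
\]
By \eqref{evi},
\begin{equation}\label{fejer}
W^2(\nu_{n+1},\sigma)+c_n\le\|(1-\alpha_n)Y_n+\alpha_nU_n-P_n\|^2=W^2(\nu_n,\sigma)+2\alpha_nG_n+\alpha_n^2r_n^2.
\end{equation}
In particular $W(\nu_{n+1},\sigma)\le(1-\alpha_n)W(\nu_n,\sigma)+\alpha_n(\|U_n\|+\|P_n\|)$. So $(\nu_n)$ is bounded, and $W(\mu_{n+1},\nu_n)\le\alpha_nr_n\to0$.

Let $M^2$ bound the second moments of $\mu_0$, $p$ and all $\nu_n$. Put $C:=12M^2$ and $t_n:=\sum_{l<n}\alpha_l$. If $\sigma\in S$ has second moment at most $M^2$, then summing \eqref{fejer} gives
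\begin{equation}\label{crude}
W^2(\nu_n,\sigma)+\sum_{l\le j<n}c_j\le W^2(\nu_l,\sigma)+C(t_n-t_l)\qquad(l\le n).
\end{equation}

Let $I$ be the set of those $n$ for which $W^2(\mu_{n+1},\nu_{n+1})\le\alpha_n^{1/2}$ and $\phi(\nu_{n+1})\le\lambda_n^{-1/2}$. For $n\notin I$ we have $\alpha_n\le(\alpha_n^{1/2}+\lambda_n^{-1/2})c_n$. Thus \eqref{crude} with $\sigma=p$ implies
\begin{equation}\label{bad}
\sum_{n\notin I,\ t\le t_n\le t+1}\alpha_n\to0\qquad(t\to\infty).
\end{equation}
In particular, for each $h>0$, every sufficiently late interval of length $h$ contains some $t_n$ with $n\in I$. Let $\Omega$ be the set of weak limits $(q,m)$ of sequences $(\nu_{n_i})$ with $n_i\in I$ and $n_i\to\infty$.\\

\textbf{Claim 1:} If $(q,m)\in\Omega$, then $q\in S$, and both $m$ and the second moment of $q$ are at most $M^2$.

\textbf{Proof of Claim 1:} The bounds follow from Lemma~\ref{weak}(i) with $\sigma=\delta_0$. By the definition of $I$, we have $W(\nu_{n_i},\nu_{n_i+1})\to0$ and $\phi(\nu_{n_i+1})\to0$. Apply \eqref{evi} with $\beta=1$, $\mu=q$ and $\sigma=\nu_{n_i+1}$. In the limit, $2W^2(q,J_1(q))+m+2\phi(J_1(q))\le m$. Hence $q=J_1(q)\in S$.\hfill$\blacksquare$\\

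\textbf{Claim 2:} The number $\bar m:=\sup\{m:(q,m)\in\Omega\}$ is zero.

\textbf{Proof of Claim 2:} Fix $0<h<1$. Choose $n_i\in I$ with $n_i\to\infty$ such that $(\nu_{n_i})$ has a weak limit $(q_1,m_1)$ with $m_1\ge\bar m-h^2$. Choose $l_i\in I$ with $t_{n_i}-t_{l_i}\to h$. After passing to a subsequence, $(\nu_{l_i})$ has a weak limit $(\sigma,m_0)$. Then $\sigma\in S$ and $m_0\le\bar m$.

Define $G_j$ using this $\sigma$, and let $j_i$ maximize $G_j$ over $j\in I\cap[l_i,n_i[$. After passing to a further subsequence, $G_{j_i}\to G$ and $(\nu_{j_i})$ has a weak limit $(q,m)$. Sum \eqref{fejer} from $l_i$ to $n_i-1$. By \eqref{bad} and (C1), we obtain
\[
-h^2\le m_1-m_0\le2hG.
\]
Now use \eqref{crude} twice: on $[j_i,n_i]$ with the point $q$, and on $[l_i,j_i]$ with the point $\sigma$. This gives
\[
m_1\le m+Ch,\qquad W^2(q,\sigma)+m\le m_0+Ch.
\]
Consequently $m\ge\bar m-h^2-Ch$ and $W^2(q,\sigma)\le h^2+2Ch$. Since $G_j=\langle U_j-P_j,Y_j-P_j\rangle-W^2(\nu_j,\sigma)$, Lemma~\ref{weak} gives $G\le2MW(q,\sigma)-m$. Altogether,
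\[
\bar m\le\tfrac h2+h^2+Ch+2M\sqrt{h^2+2Ch}.
\]
Let $h\to0$.\hfill$\blacksquare$\\

Finally, let $n_i\to\infty$ be arbitrary. Choose $l_i\in I$ with $l_i\le n_i$ and $t_{n_i}-t_{l_i}\to0$. By Lemma~\ref{weak} and the two claims, a subsequence of $(\nu_{l_i})$ converges in $W$ to a point of $S$. By \eqref{crude}, the corresponding subsequence of $(\nu_{n_i})$ has the same limit.
\end{proof}

Step 2 identifies the limit.

\begin{theorem}\label{conv}
Let $\phi$ be proper and lower semicontinuous, satisfy {\rm(G)} and have a minimizer. Assume {\rm(C1)}, {\rm(C2)}, {\rm(C3$'$)} and $\limsup\theta_n<\infty$. Then every sequence $(\mu_n)$ generated by \eqref{hppa} converges in $W$ to the minimizer $p$ closest to $\mu_0$. Moreover, $\phi(\nu_n)-\min\phi=o(1/\lambda_n)$.
\end{theorem}

\begin{proof}
Let $\theta\ge1$ bound the sequence $(\theta_n)$, and put $d:=W(\mu_0,p)$. For large $n$ we apply \eqref{stepG} twice.

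First take $\kappa=1$ and $\sigma=p$, with $P$ given by Lemma~\ref{select} for the pair $(U_n,Y_n)$. Then $\|Z-\Delta\|=d$. Since $(r_n)$ is bounded,
\[
L^1_{n+1}\le L^1_n+\alpha_n\big((\theta-1)\Psi_n+\tfrac12(d^2-r_n^2)+o(1)\big).
\]
Next take $\kappa=2\theta$, and let $\sigma$ be the point of $S$ closest to $\nu_n$. Condition (G) with base $\nu_n$ gives $P\sim\sigma$ such that $(Y_n,P)$ is optimal and $\phi$ is convex from $Y_n$ to $P$. Now $\|\Delta\|=W(\nu_n,S)\to0$ by Proposition~\ref{compact}, so
\[
L^1_{n+1}\le L^1_n+\alpha_n\big(-\theta\Psi_n+o(1)\big).
\]
The average of the two inequalities is
\[
L^1_{n+1}-\tfrac12d^2\le\big(1-\tfrac{\alpha_n}2\big)\big(L^1_n-\tfrac12d^2\big)+o(\alpha_n).
\]
Lemma~\ref{reals} gives $\limsup(\Psi_n+\frac12r_n^2)\le\frac12d^2$. Thus every cluster point of $(\nu_n)$ is a minimizer within distance $d$ of $\mu_0$, and so equals $p$. By Proposition~\ref{compact}, $\nu_n\to p$ and $\mu_n\to p$. Then $r_n\to d$, which forces $\Psi_n\to0$.
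\end{proof}

Some restriction on the growth of the step sizes is needed.

\begin{proposition}\label{trap}
Let $H=\R^2\oplus\ell^2$ and $\alpha_n=1/(4n+4)$. There are a sequence $\beta_n\to\infty$, a Lipschitz convex potential and an anchor $\mu_0$ for which \eqref{hppa} converges to a minimizer that is not the closest one to $\mu_0$.
\end{proposition}

\begin{proof}
Put $\Pi_n:=\prod_{l<n}(1-\alpha_l)$ and $a_n:=\alpha_n/\Pi_{n+1}$. Then $a_0=1/3$ and $a_{n+1}/a_n=(4n+4)/(4n+7)$, so $(a_n)$ is decreasing and square summable. Let $(e_l)$ be the standard basis of $\ell^2$, let $b\ge2$ be large, and put $u:=(1,b,0)$. Define
\[
y_n:=\Pi_n\Big(-\sum_{l\ge n}(-1)^la_l,\ \ \zeta_n,\ \ 5\sum_{l\ge n}a_l(e_l+e_{l+1})\Big),\qquad\zeta_0:=\frac b2,\quad\zeta_n:=\frac{2(-1)^na_n}b\ \ (n\ge1).
\]
Then $y_n\to0$, and $y_n\cdot u$ is nonzero with sign $(-1)^n$. Let
\[
x_0:=u,\qquad x_{n+1}:=(1-\alpha_n)y_n+(-1)^n\alpha_nu,\qquad w_n:=x_n-y_n,\qquad c_n:=w_n\cdot y_n.
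\]
We claim that, with $z:=(1,0,0)$,
\begin{equation}\label{half}
c_n>0,\qquad|w_n\cdot z|\le c_n/2,\qquad|w_n\cdot y_m|\le c_n/2\quad(m>n).
\end{equation}
We have $w_{n+1}=\Pi_{n+1}(0,\tau_n,5a_n(e_n+e_{n+1}))$, where $\tau_n=\zeta_n-\zeta_{n+1}+(-1)^na_nb$ satisfies $|\tau_n|\le3a_nb$. Hence $c_{n+1}\ge19\Pi_{n+1}^2a_na_{n+1}$, while $|w_{n+1}\cdot y_m|\le6\Pi_{n+1}^2a_na_{n+1}$ for $m>n+1$. This proves \eqref{half} for $n\ge1$. For $n=0$ we have $c_0=b^2/4+O(1)$, and the other inner products are bounded independently of $b$ and $m$. So \eqref{half} holds for large $b$.

Choose recursively $\beta_m\ge m+1$ such that $|w_m||y_n|/\beta_m\le c_n/(2\beta_n)$ for all $n<m$, and put
\[
V(y):=\sup_n\ \beta_n^{-1}\max\{|w_n\cdot y|-c_n/2,\,0\}.
\]
This function is even, convex and Lipschitz. At $y_n$ the supremum is attained by the $n$-th term, so $w_n/\beta_n\in\partial V(y_n)$.

Write $[y]:=\frac12(\delta_y+\delta_{-y})$ and take $\mu_0:=[u]$. The only optimal plan between $[y_n]$ and $[u]$ matches $y_n$ with $(-1)^nu$. By induction, $\mu_n=[x_n]$ and $\nu_n=[y_n]$, so $\mu_n\to\delta_0$. Both $\delta_0$ and $[z]$ are minimizers, and $W(\mu_0,[z])=b<\sqrt{1+b^2}=W(\mu_0,\delta_0)$.
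\end{proof}

We turn to the quantitative version of Theorem~\ref{conv}. Its proof uses Proposition~\ref{proj} in place of Proposition~\ref{compact}, and does not involve the weak topology.

\begin{theorem}\label{rate}
Let $\phi$ be as in Theorem~\ref{conv}, and let $\mathcal D\ge\max\{1,W(\mu_0,S)\}$. Assume {\rm(C1)}, {\rm(C2)}, {\rm(C3$'$)} and one of the following:
\begin{enumerate}[\rm(a)]
\item $\limsup\theta_n\le2-\xi$ for some $\xi>0$;
\item $\phi$ is totally convex and $\limsup\theta_n\le4$.
\end{enumerate}
Given $k\in\N$ and $f:\N\to\N$, define:
\begin{enumerate}[\indent{}]
\item $\eta:=\min\{(10\mathcal D(k+1))^{-2},\xi/4\}$ and $\theta:=2-3\eta$ in case {\rm(a)};
\item $\eta:=(10\mathcal D(k+1))^{-2}$ and $\theta:=4+\eta$ in case {\rm(b)};
\item $m(\Lambda):=$ the least $m$ such that $\alpha_n\le\eta^2/5$, $\theta_n\le\theta$ and $\lambda_n\ge10\Lambda/\eta$ for all $n\ge m$;
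\item $\chi(\Lambda):=$ the least $\chi$ such that $\sum_{n=m}^{\chi-2}\alpha_n\ge\frac2\eta\ln\big(4(m+1)^2(1+\lambda_m/\beta_m)/\eta\big)$, where $m=m(\Lambda)$;
\item $\Lambda_0:=1$ and $\Lambda_{j+1}:=\max\{2\Lambda_j,\lambda_0,\dots,\lambda_{f(\chi(\Lambda_j))}\}$;
\item $R:=\lceil13/\eta^3\rceil$ and $\Phi(k,f):=\max_{j<R}\chi(\Lambda_j)$.
\end{enumerate}
Then $\Phi$ is a rate of metastability for every sequence $(\mu_n)$ generated by \eqref{hppa}.
\end{theorem}

\begin{proof}
Dividing the norm of $H$ by $\mathcal D$ and $\phi$ by $\mathcal D^2$ does not change the iteration. So we may assume $W(\mu_0,S)\le1$, and we must find an interval $[n,f(n)]$ on which the distances are at most $10\sqrt\eta$. Note that $\eta\le1/100$.

Take $j$ and $\sigma$ from Proposition~\ref{proj}, and write $m:=m(\Lambda_j)$ and $\chi:=\chi(\Lambda_j)$. Let $m\le n\le f(\chi)$. Choose $P\sim\sigma$ by Lemma~\ref{select} for the pair $(U_n,Y_n)$. In the notation of Lemma~\ref{step}, put
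\[
N:=P-U_n,\qquad\ell:=\langle N,\Delta\rangle,\qquad A:=\Psi_n+\|\Delta\|^2.
\]
Then $Z=N+\Delta$, $\|N\|=W(\mu_0,\sigma)\le1$ and $\lambda_n\phi(\sigma)\le\eta^3/13$. Proposition~\ref{proj} with $t=\eta/5$ gives
\begin{equation}\label{depth}
-\ell\le\frac\eta{10}A+\frac{\eta^2}5.
\end{equation}
Put $\omega:=1$ in case (a) and $\omega:=1+2\eta$ in case (b).\\

\textbf{Claim:} For some $K\in[1,5]$, we have $L^\omega_{n+1}\le L^\omega_n+\alpha_n(-\eta A-K\ell+3\eta^2)$.

\textbf{Proof of the Claim:} Apply Lemma~\ref{step} with $\kappa:=\theta+\eta$. In both cases,
\[
\Gamma\le-\eta\Psi_n-\kappa\ell-\kappa\|\Delta\|^2+\eta^3+\eta^2(1+\|\Delta\|^2).
\]
In case (a), $\kappa-\kappa^2/2=\kappa\eta\ge\eta+\eta^2$. So \eqref{stepG} proves the claim with $K=\kappa$. In case (b), $\kappa=4+2\eta$, and the fraction in \eqref{stepT} is
\[
\frac{\|4\Delta-2\eta N\|^2}{4-2\omega\alpha_n}\le\Big(4+\frac\eta2\Big)\Big(\|\Delta\|^2-\eta\ell+\frac{\eta^2}4\Big).
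\]
This proves the claim with $K=\kappa+\eta(4+\eta/2)$.\hfill$\blacksquare$\\

Let $g_n:=L_n^\omega-\frac\omega2W^2(\mu_0,\sigma)$, so that $g_n=\Psi_n+\frac\omega2\|\Delta\|^2+\omega\ell\le A+\omega\ell$. By \eqref{depth},
\[
-\eta A-K\ell+\frac\eta2g_n\le-\frac\eta2A-\Big(K-\frac{\eta\omega}2\Big)\ell\le\eta^2.
\]
The Claim therefore gives
\begin{equation}\label{decay}
g_{n+1}-8\eta\le\big(1-\tfrac\eta2\alpha_n\big)(g_n-8\eta)\qquad(m\le n\le f(\chi)).
\end{equation}

It remains to bound $g_m$. For every $l$, \eqref{evi} gives $r_l\le W(\mu_l,p)+1$, and clearly $W(\mu_{l+1},p)\le r_l+1$. Hence $W(\mu_m,p)\le2m+1$ and $r_m\le2m+2$. Also $2\beta_m\phi(\nu_m)\le W^2(\mu_m,p)$ by \eqref{evi}. Thus $g_m\le4(m+1)^2(1+\lambda_m/\beta_m)$.

By \eqref{decay} and the choice of $\chi$, we have $g_n\le9\eta$ for $\chi-1\le n\le f(\chi)$. On the other hand, \eqref{depth} gives $g_n\ge\frac12A+\omega\ell\ge0.49A-0.01\eta$. So $\|\Delta\|^2\le A\le20\eta$ for these $n$, and
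\[
W(\mu_{n+1},\sigma)\le\|(1-\alpha_n)\Delta-\alpha_nN\|\le5\sqrt\eta.
\]
The triangle inequality shows that $[\chi,f(\chi)]$ is the required interval.
\end{proof}

The constant $4$ cannot be increased. We show this with finitely many particles, each of which moves back and forth along an edge of a cube. Each time a particle turns, it is matched with an atom of the anchor that it has not met before.

\begin{theorem}\label{norate}
Assume {\rm(C1)}, {\rm(C2)} and $\liminf\theta_n>4$. There are $k\in\N$ and $f:\N\to\N$ with the following property. For every $N\in\N$ there exist
\begin{enumerate}[\rm(i)]
\item a Euclidean space $H$ and a $1$-Lipschitz convex function $V\ge0$ on $H$ with $V(0)=0$,
\item a finitely supported probability measure $\mu_0$ on the ball $\{|x|\le2\}$,
\end{enumerate}
such that every sequence generated by \eqref{hppa} for $\phi(\mu)=\int V\,d\mu$ satisfies
\[
\forall n\le N\ \exists i,j\in[n,f(n)]\ \Big(W(\mu_i,\mu_j)>\frac1{k+1}\Big).
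\]
\end{theorem}

\begin{proof}
\emph{The parameters.} Choose $\theta>4$ such that $\lambda_n\le(1-\theta\alpha_n)\lambda_{n+1}$ for all large $n$. For such $n$,
\begin{equation}\label{tail}
\lambda_{n+1}\ge(1+4\alpha_n)\lambda_n,\qquad\sum_{l\ge n}\frac{\alpha_l}{\lambda_l}\le\frac1{\theta\lambda_n}.
\end{equation}
Put $c:=\frac12(1-4/\theta)$. Fix $h>0$, sufficiently small in terms of $c$, and let $\varepsilon:=h^2$. All constants implied by $O(\cdot)$ below are absolute.

Let $s_0:=\beta_0$ and $s_{n+1}:=(1-\alpha_n)s_n+\beta_{n+1}$. Since $\beta_{n+1}=\alpha_n\lambda_n$ and $\lambda_n\to\infty$, we have $s_n\to\infty$. By \eqref{tail}, for large $n$,
\[
\frac{s_{n+1}}{\lambda_{n+1}}-\frac15\le\frac{1-\alpha_n}{1+4\alpha_n}\Big(\frac{s_n}{\lambda_n}-\frac15\Big),
\]
so $\limsup s_n/\lambda_n\le1/5$. We can therefore choose $n_0$ such that \eqref{tail} and $\alpha_n\le h^4$ hold for all $n\ge n_0$, and
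\[
s_m\le s_{n_0}\quad(m\le n_0),\qquad2\le s_{n_0}\le\lambda_{n_0}/3.
\]
Define $n_{j+1}$ as the least index for which $h_j:=\sum_{n_j\le n<n_{j+1}}\alpha_n\ge h$. Then $h\le h_j\le h+h^4$. We call $[n_j,n_{j+1}[$ \emph{block $j$}. Choose $k$ with $1/(k+1)\le h^3/2$, and put $f(n):=n_{j+1}$, where $j$ is least with $n_j\ge n$.

Now let $N$ be given. Choose $K\ge2$ with $n_{K-1}\ge N$, and put $\iota:=\min\{\alpha_n:n_0\le n<n_K\}$.\\

\emph{The anchor.} Let $\mathcal A:=\{-1,1\}^{\Z_{K+1}}\times\Z_{K+1}$ and
\[
H:=(\R^2)^{\otimes(K+1)}\oplus\R^{\mathcal A},
\]
and let $(e_a)_{a\in\mathcal A}$ be the standard basis of the second summand. For $\xi\in[-1,1]^{\Z_{K+1}}$ put
\[
w(\xi):=\bigotimes_{i\in\Z_{K+1}}\big(\sqrt{1-\varepsilon^2},\,\varepsilon\xi_i\big).
\]
This map is affine in each coordinate, and $w(\xi)\cdot w(\xi')=\prod_i(1-\varepsilon^2+\varepsilon^2\xi_i\xi_i')$. Let $\mu_0$ be the uniform measure on the points
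\[
u_a:=w(x)+e_a,\qquad a=(x,i)\in\mathcal A.
\]
They have norm $\sqrt2$. We write $b_a(y):=\varepsilon^{-2}\,y\cdot e_a$.\\

\emph{The particles.} These are also indexed by $\mathcal A$. For a particle $\pi=(x,i)$, let $x[t]$ be $x$ with $x_i$ replaced by $tx_i$, and put
\[
a_j=a_j(\pi):=\big(x[(-1)^j],\,i+j\big)\qquad(0\le j\le K).
\]
For each $j$, the map $\pi\mapsto a_j(\pi)$ is a bijection of $\mathcal A$. For each $\pi$, the indices $a_0,\dots,a_K$ are distinct. Omitting $\pi$ from the notation when possible, define
\begin{align*}
z_0&:=w(x[-h])+5\varepsilon^2e_{a_0},\\
z_j&:=w\big(x[(-1)^{j+1}h]\big)+\varepsilon^2\big((2+h+\iota)e_{a_j}+(2-h)e_{a_{j-1}}\big)\qquad(1\le j\le K),
\end{align*}
and $v_j:=(z_{j+1}-z_j)/h_j$ for $j<K$. The position $y_n=y_n^\pi$ at time $n\in[n_0,n_K]$ is given by $y_{n_0}:=z_0$ and $y_{n+1}:=y_n+\alpha_nv_j$ for $n$ in block $j$. Thus $y_{n_j}=z_j$.\\

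\textbf{Claim 1:} For $n$ in block $j<K$, the point $u_{a_j}$ is the only atom of $\mu_0$ nearest to $y_n$.

\textbf{Proof of Claim 1:} Write $y_n=(1-t)z_j+tz_{j+1}$, so that $1-t\ge\iota$. The first component of $y_n$ is $w(x[(-1)^js])$, where $s:=(2t-1)h$. Up to a positive factor and an additive constant, the squared distance from $y_n$ to $u_a$, where $a=(x',i')$, is
\[
\rho_a:=\frac1{2\varepsilon^2}\big|w(x[(-1)^js])-w(x')\big|^2-b_a(y_n).
\]
The first term equals $\frac12(1-s)^2$ for $a=a_j$ and $\frac12(1+s)^2$ for $a=a_{j\pm1}$. With $\rho:=\frac12(1+s^2)-2<0$, we find
\[
\rho_{a_j}\le\rho-(1-t)\iota<\rho,\qquad\rho_{a_{j+1}}=\rho+(1-t)(2-h)-t\iota>\rho.
\]
If $j\ge1$, then $\rho_{a_{j-1}}=\rho+t(2+h)\ge\rho$. For all other $a$ we have $\rho_a\ge0$.\hfill$\blacksquare$\\

\emph{The affine functions.} Fix a particle $\pi=(x,i)$ and a time $n$ in block $j<K$. Let $\hat e$ be the unit vector with $w(x[(-1)^js])=w(x[0])+\varepsilon s\hat e$ for all $s$. Consider the linear forms
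\[
q(y):=\varepsilon^{-1}\hat e\cdot y,\qquad Q(y):=b_{a_j}(y)-q(y).
\]
Explicitly,
\begin{equation}\label{qform}
q(w(\xi))=(-1)^jx_i\xi_i\prod_{l\ne i}(1-\varepsilon^2+\varepsilon^2x_l\xi_l).
\end{equation}
By a \emph{test point} we mean the origin, or the position of any particle at a time in $[n_0,n_K]$. A test point has $|q|\le1$ and a second component of norm $O(\varepsilon^2)$. A velocity $v_{j'}^{\pi'}$ has $|q|\le2$ and a second component of norm $O(\varepsilon^2/h)$.

Put $\gamma_n:=u_{a_j}-y_n-v_j$. Its first component is $\varepsilon(1-s-2h/h_j)\hat e=-\varepsilon(1+O(h))\hat e$, and its second component is $e_{a_j}+O(\varepsilon^2/h)$. Hence
\begin{equation}\label{lin}
\gamma_n\cdot y=\varepsilon^2\big(Q(y)+O(h)\big)\qquad\text{if $y$ is a test point or a velocity.}
\end{equation}
The number $d_n:=-\gamma_n\cdot v_j$ does not depend on $\pi$. Since $Q(v_j)=-(4h+\iota)/h_j$ for $j\ge1$, and $Q(v_0)=-(3+3h)/h_0$ for $j=0$, we get
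\begin{equation}\label{dn}
d_n=\varepsilon^2(4+O(h))\quad(j\ge1),\qquad d_n=\varepsilon^2(3/h+3+O(h))\quad(j=0).
\end{equation}
Also $|v_j|^2=\varepsilon^2(4+O(h))$. Inside a block we have $d_{n+1}=d_n+\alpha_n|v_j|^2\le(1+2\alpha_n)d_n$. By \eqref{tail}, $d_n/\lambda_n$ is therefore decreasing inside each block. Define
\[
F_m:=\sum_{l=m}^{n_K-1}\frac{\alpha_ld_l}{\lambda_l}\quad(n_0\le m\le n_K),\qquad A_n^\pi(y):=F_n+\frac{\gamma_n\cdot(y-y_n)}{\lambda_n}.
\]
Then $A_n^\pi(y_n)=F_n$ and $A_n^\pi(y_{n+1})=F_{n+1}$. From \eqref{tail} and \eqref{dn},
\begin{equation}\label{F}
\lambda_mF_m\le(1-c)\varepsilon^2\quad(m\ge n_1),\qquad\lambda_{n_0}F_{n_0}\le4\varepsilon^2.
\end{equation}
This is where $\theta>4$ is needed.\\

\textbf{Claim 2:} We have $A_n^\pi(0)\le0$, and $A_n^\pi(y_m^{\pi'})\le F_m$ for all $\pi'$ and all $m\in[n_0,n_K]$.

\textbf{Proof of Claim 2:} Write $A:=A_n^\pi$. We first follow the particle $\pi$ through the blocks $j-1$, $j$ and $j+1$, as far as they exist. For $l$ in block $j$, the increments of $A(y_l)$ and $F_l$ are $-\alpha_ld_n/\lambda_n$ and $-\alpha_ld_l/\lambda_l$. Since $d_l/\lambda_l$ is decreasing and $A(y_n)=F_n$, we get $A(y_m)\le F_m$ for $n_j\le m\le n_{j+1}$.

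In block $j+1$ we have $Q(v_{j+1})=(-2+3h)/h_{j+1}$. So $\gamma_n\cdot v_{j+1}\le-d_l$ for all $l$ in that block, and $\lambda_n\le\lambda_l$. Hence $A(y_l)$ decreases at least as fast as $F_l$ there. In block $j-1$ we have $Q(v_{j-1})\ge1/h$, so $A(y_l)$ increases while $F_l$ decreases. The inequality therefore extends to both neighbouring blocks, including their endpoints.

Next, $Q(z_{j+1})=2-2h$ and $A(z_{j+1})\le F_{n_{j+1}}$. By \eqref{lin} and \eqref{F}, every test point $y$ satisfies
\[
\lambda_nA(y)\le\varepsilon^2\big(1-c+Q(y)-2+O(h)\big).
\]
Consequently,
\begin{equation}\label{far}
Q(y)\le1+3h\quad\Longrightarrow\quad A(y)\le0.
\end{equation}
This covers all test points with $b_{a_j}(y)=0$. These include the origin and the remaining positions of $\pi$.

We are left with a particle $\pi'=(x',i')\ne\pi$ such that $a_{j'}(\pi')=a_j(\pi)$ for some $j'$. Then $j'\ne j$, so $i'\ne i$. The first component of $y_m^{\pi'}$ is $w(\xi)$, where $\xi$ agrees with $x[(-1)^j]$ outside the coordinate $i'$. By \eqref{qform}, $q(y_m^{\pi'})\ge1-2\varepsilon^2$. Moreover $b_{a_j}(y_m^{\pi'})\le2+2h$, unless $j'=0$ and $m<n_1$. Apart from that case, \eqref{far} applies.

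In the remaining case, $j\ge1$ and $Q(v_0^{\pi'})=-(3+h)/h_0+O(\varepsilon^2)$. For $l$ in block $0$, \eqref{lin} and \eqref{dn} give
\[
-\gamma_n\cdot v_0^{\pi'}=\varepsilon^2(3/h+1+O(h))\le d_l,
\]
and $\lambda_n\ge\lambda_l$. Going backwards from time $n_1$, where the inequality is known, $A(y_l^{\pi'})$ thus grows no faster than $F_l$.\hfill$\blacksquare$\\

\emph{The initial steps.} For each particle $\pi$, put
\[
g:=\frac{u_{a_0}-z_0}{s_{n_0}},\qquad A_*^\pi(y):=F_{n_0}+g\cdot(y-z_0).
\]
For $m\le n_0$, put $y_m:=u_{a_0}-s_mg$ and $F_m:=A_*^\pi(y_m)$. These definitions agree with the previous ones at $m=n_0$. The point $y_m$ lies on the segment from $z_0$ to $u_{a_0}$, so $u_{a_0}$ is its only nearest atom. Also
\begin{equation}\label{initial}
F_m=F_{n_0}+|g|\,|y_m-z_0|\qquad(m\le n_0),
\end{equation}
and neither $|g|$ nor $F_m$ depends on $\pi$. Let $V$ be the maximum of $0$ and of all the functions $A_*^\pi$ and $A_n^\pi$.\\

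\textbf{Claim 3:} The function $V$ is $1$-Lipschitz, $V(0)=0$, and $V(y_m^\pi)=F_m$ for all $\pi$ and all $m\le n_K$.

\textbf{Proof of Claim 3:} We first prove the assertion of Claim 2 for $A_*^\pi$. Since $u_{a_0}-z_0=\gamma_{n_0}+v_0$,
\[
g\cdot v_0=\frac{-d_{n_0}+|v_0|^2}{s_{n_0}}\le-\frac{d_{n_0}}{3s_{n_0}}\le-\frac{d_{n_0}}{\lambda_{n_0}}.
\]
So $A_*^\pi(y_m^\pi)\le A_{n_0}^\pi(y_m^\pi)\le F_m$ for $n_0\le m\le n_1$. Every other test point $y$ has $b_{a_0}(y)\le2+2h$. With $\hat e$ and $q$ taken for block $0$, we have $u_{a_0}-z_0=\varepsilon(1+h)\hat e+(1-5\varepsilon^2)e_{a_0}$. Hence
\[
(u_{a_0}-z_0)\cdot(y-z_0)=\varepsilon^2\big(q(y)+b_{a_0}(y)-5+O(h)\big)\le-\tfrac43\varepsilon^2.
\]
By \eqref{F} and $\lambda_{n_0}\ge3s_{n_0}$, it follows that $A_*^\pi(y)\le0$. Together with Claim 2, this gives $V(0)=0$ and $V(y_m^\pi)=F_m$ for $m\ge n_0$.

Both $|\gamma_n|$ and $|u_{a_0}-z_0|$ are $1+O(h)$. Thus $|\gamma_n|/\lambda_n\le|g|\le1$, and $V$ is $|g|$-Lipschitz. For $m<n_0$, \eqref{initial} now gives $V(y_m^\pi)\le F_m$, and equality is attained by $A_*^\pi$.\hfill$\blacksquare$\\

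\emph{Conclusion.} By Claim 3, $g\in\partial V(y_m)$ for $m\le n_0$, and $\gamma_n/\lambda_n\in\partial V(y_{n+1})$ for $n_0\le n<n_K$. Put $x_0:=u_{a_0}$ and $x_{n+1}:=(1-\alpha_n)y_n+\alpha_nu_{a_j}$, where $j$ is the block of $n$, or $j=0$ if $n<n_0$. Then
\[
x_m-y_m=\beta_mg\quad(m\le n_0),\qquad x_{n+1}-y_{n+1}=\alpha_n\gamma_n=\beta_{n+1}\gamma_n/\lambda_n\quad(n_0\le n<n_K).
\]
So the proximal map of $\beta_mV$ sends $x_m$ to $y_m$ for every $m\le n_K$. At each time $n<n_K$, matching each particle with its only nearest atom is a bijection, hence the only optimal plan. By induction, for $n\le n_K$ the measures $\mu_n$ and $\nu_n$ of \eqref{hppa} are uniform on the families $(x_n^\pi)_\pi$ and $(y_n^\pi)_\pi$.

Let $\psi(y)$ be the distance from the first component of $y$ to the set of all $w(x')$ with $x'\in\{-1,1\}^{\Z_{K+1}}$. This function is $1$-Lipschitz. In the notation of Claim 1, $\psi(y_n^\pi)=\varepsilon(1-|s|)$ for every particle. At time $n_j$ we have $|s|=h$, and block $j$ contains a time $m$ with $|s|=O(h^4)$. Hence $W(\nu_{n_j},\nu_m)\ge h^3-O(h^6)$. Since $W(\mu_{n+1},\nu_n)\le2\alpha_n\le2h^4$ for $n_0\le n<n_K$, we obtain
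\[
W(\mu_{n_j+1},\mu_{m+1})>\frac{h^3}2\ge\frac1{k+1}.
\]
For each $n\le N$, the interval $[n,f(n)]$ contains such a pair of indices.
\end{proof}

The examples can be placed in any infinite-dimensional Hilbert space, by composing $V$ with an orthogonal projection. They satisfy $W(\mu_0,S)\le2$, because $\delta_0\in S$. Combining the three theorems, we obtain the following.

\begin{corollary}
Let $H$ be infinite-dimensional. Assume {\rm(C1)}, {\rm(C2)}, {\rm(C3$'$)} and $\theta_n\to\theta\in\R$. For every proper, lower semicontinuous, totally convex functional with a minimizer, \eqref{hppa} converges to the minimizer closest to the anchor. This class of problems has a rate of metastability depending only on $(\alpha_n)$, $(\beta_n)$ and a bound on $W(\mu_0,S)$ if and only if $\theta\le4$.
\end{corollary}

For $\alpha_n=1/(n+2)$ and $\beta_n=(n+1)^b$ we have $\lambda_n=(n+2)^{b+1}$ and $\theta=b+1$, which gives the example of the introduction.

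\begin{finalremarks}\hfill\\
\indent In Theorem~\ref{norate}, the parameter sequences are fixed, and the Lipschitz constant, the support of the anchor and the distance to the minimizers are all bounded. So no rate of metastability can be expressed in terms of these data alone, whichever proof of Theorem~\ref{conv} is analyzed. The dimension and the number of atoms do tend to infinity. The theorem does not exclude rates that depend on the dimension, or on a modulus of tightness of $\mu_0$.

\indent Three questions remain open. For functionals that satisfy (G) but are not totally convex, we do not know whether a uniform rate exists when $2\le\lim\theta_n\le4$. Without a growth condition, we do not know whether the relatively compact sequence of Proposition~\ref{compact} always converges to some minimizer. Finally, we have not determined which errors the iteration tolerates.
\end{finalremarks}

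\end{document}
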